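# Tight Regret Bounds for Time-Varying Bayesian Optimization Without a Metronome

Claude

*Autonomous unpublished manuscript*

## Abstract

A Time-Varying Bayesian Optimization (TVBO) algorithm that stores $n$ observations needs a time $R(n)$ to issue each query. For GPUCB with a First-In, First-Out (FIFO) dataset, Bardou and Thiran bound the average regret after $T$ iterations by a quantity of order $\sqrt{\log T}$, whatever $n$ and $R$. We determine the true order. With an RBF spatial kernel and a Matérn-$\nu$ temporal kernel of lengthscale $l_T$, and with a suitable exploration parameter, it is
$$n^{-1/2}+\big(R(n)/l_T\big)^{2\nu/(4\nu+1)}$$
up to logarithmic factors, for every $\nu\ge1/2$ and whenever $R(n)\le l_T$. This gives the best FIFO dataset size for every response time, and shows that the previously recommended size is polynomially suboptimal. For polynomial response times, we also give a removal policy that attains the optimal regret exponent among all algorithms with a capped dataset.

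## 1 Introduction

TVBO tracks the maximizer of a changing black-box function with a Gaussian Process (GP) surrogate. A larger dataset improves the surrogate but delays the next query. Bardou and Thiran (2025a) formalized this conflict through the *response time* $R(n)$. They stated a regret bound for GPUCB with a FIFO dataset and recommended the dataset size that minimizes it.

That bound never falls below order $T\sqrt{\log T}$, whereas every algorithm has expected regret $\mathcal O(T)$. It therefore leaves open how the regret depends on $n$ and $R(n)$. We address this question by:

- proving a confidence bound that remains valid after observations are discarded, and deducing a regret bound for general kernels (Theorem 3.4);
- proving upper and lower bounds for FIFO GPUCB that match up to logarithmic factors, which identifies the best dataset size (Theorem 3.5 and Corollary 3.6);
- finding the best regret exponent over all removal policies, together with an algorithm that attains it (Theorem 3.7 and Section 4).

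## 2 Background

### 2.1 Time-Varying Bayesian Optimization

Let $\mathcal S=[0,1]^d$ and $f\sim\mathcal{GP}(0,k)$ on $\mathcal S\times\mathbb R$. Iteration $i$ takes place at time $t_i$, and we write $f_i=f(\cdot,t_i)$. The algorithm chooses $x_i$ and observes $y_i=f_i(x_i)+\xi_i$, with independent noise $\xi_i\sim\mathcal N(0,\sigma_0^2)$. With $x_i^*$ a maximizer of $f_i$, the regrets are $r_i=f_i(x_i^*)-f_i(x_i)$ and $R_T=\sum_{i\le T}r_i$. We write $\overline r$ and $\underline r$ for the upper and lower limits of $\mathbb E[R_T]/T$ as $T\to\infty$.

Let $\mathcal D_i$ be the dataset used at iteration $i$, $\mathbf K_i$ its Gram matrix, $\mathbf y_i$ its values, and $\mathbf k_i(x)$ its vector of covariances with $f_i(x)$. The surrogate has mean and variance
$$\mu_i(x)=\mathbf k_i(x)^\top(\mathbf K_i+\sigma_0^2I)^{-1}\mathbf y_i,\qquad \sigma_i^2(x)=1-\mathbf k_i(x)^\top(\mathbf K_i+\sigma_0^2I)^{-1}\mathbf k_i(x).\tag{1}$$
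We write $\mathrm{Cov}_i$ and $\mathrm{sd}_i$ for covariances and standard deviations under this surrogate, and $\bar\sigma_i=\sigma_i(x_i)$. GPUCB (Srinivas et al., 2010) queries a maximizer of $\mu_i+\beta_i^{1/2}\sigma_i$.

### 2.2 State of the Art

Table 1 lists the known rates. The first three works in it study the Markov case $\nu=1/2$, and their best rates use all past observations. Imamura et al. (2020) allow non-constant evaluation times, but do not tie them to the dataset size. Zhou and Shroff (2021) analyze sliding windows in a different model, with a deterministic objective and a variation budget.

**Table 1.** Average regret with an RBF spatial kernel. Here $\epsilon\le1$ is the time between queries divided by $l_T$.

| Work | Dataset | Upper bound | Lower bound |
|---|---|---|---|
| Bogunovic et al. (2016) | Growing | $\tilde{\mathcal O}(\epsilon^{1/6})$ | $\Omega(\epsilon)$ |
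| Imamura et al. (2020) | Growing | $\tilde{\mathcal O}(\epsilon^{1/5})$ | – |
| Mandl and Kekkonen (2026) | Growing | $\tilde{\mathcal O}(\epsilon^{1/4})$ | – |
| Bardou and Thiran (2025b) | Any | – | Positive |
| Bardou and Thiran (2025a) | FIFO | $\mathcal O(\sqrt{\log T})$ | – |
| Theorem 3.5 | FIFO | $\tilde{\mathcal O}(n^{-1/2}+\epsilon^{2\nu/(4\nu+1)})$ | Matching |

The main theorem of Bardou and Thiran (2025a) states that, with high probability,
$$R_T\le\sqrt{TC_1\beta_T\Big(\gamma_n+\tfrac{T-n}{2\sigma_0^2}\big(1-C_2\|\mathbf u_n\|_2^2\big)\Big)}+\frac{\pi^2}6,\qquad \|\mathbf u_n\|_2^2=\sum_{i=1}^nk_T^2(iR(n)).\tag{2}$$
Here $k_T$ is the temporal kernel, $\gamma_n$ is an information gain, $\beta_T\asymp\log T$ and $C_1=8/\log(1+\sigma_0^{-2})$. They recommend the size $n^*=\arg\max_n\|\mathbf u_n\|_2^2$.

Two issues arise. First, their constant $G$ satisfies $\|\mathbf u_n\|_2^2\le G$ and $C_2\le1/(1+2G)$. The right side of (2) is therefore always at least $\sqrt{2\beta_TT(T-n)}$.

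Second, the proof of (2) treats (1) as the conditional law of $f$. Under FIFO, the retained locations were chosen using values that have since been discarded. They carry information about $f$ that (1) ignores, so a separate argument is needed.

## 3 Main Results

### 3.1 Assumptions and Problem Setting

Our first assumption is weaker than those behind (2). The second is used for the sharp rates.

**Assumption 3.1 (Surrogate Model).** The covariance is $k((x,t),(x',t'))=k_S(x,x')k_T(t-t')$, where $k_S$ and $k_T$ are known, continuous, stationary correlation functions, and $k_S$ is Hölder continuous.

**Assumption 3.2 (Kernels).** The spatial kernel is $k_S(x,x')=\exp(-|x-x'|^2/2l_S^2)$. The temporal kernel is Matérn, with smoothness $\nu\ge1/2$ and lengthscale $l_T$.

**Definition 3.3 (Capped Algorithm).** Let $R$ be positive and nondecreasing. An algorithm has *cap* $n$ if it keeps every observation until it holds $n$ of them, and then discards one per iteration. Its query times satisfy $t_i-t_{i-1}=R(\min(i-1,n))$. It is *FIFO* if it always discards the oldest observation.

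Constants $c,C>0$ may change between occurrences. They depend only on $d,\sigma_0,k_S$ and $\nu$. We set $L=\log(en)$ and write $a\lesssim b$ for $a\le CL^Cb$.

### 3.2 Regret Analysis of the FIFO Policy

For a kernel $k'$ and a set $W$, let
$$\gamma_m(k',W)=\sup_{z_1,\dots,z_m\in W}\tfrac12\log\det\big(I+\sigma_0^{-2}[k'(z_a,z_b)]_{a,b}\big),$$
and let $\gamma_m=\gamma_m(k,\mathcal S\times[0,mR(n)])$.

Let $(\mathcal F_t)$ be a filtration to which $f$ is adapted. We require it to be generated by variables jointly Gaussian with $f$, and to be independent of the noise and of the algorithm's randomness. The natural filtration of $f$ is one choice. With $k_s$ the covariance of $\mathbb E[f\mid\mathcal F_{t_s}]$, put
$$\Gamma_n=\sup_s\gamma_n\big(k_s,\mathcal S\times\{t_{s+1},\dots,t_{s+n+1}\}\big)\le\gamma_n .$$
This measures what the discarded past can reveal about the current window.

**Theorem 3.4.** *Under Assumption 3.1, run FIFO GPUCB with cap $n$ and $\beta_i=C(1+\Gamma_n)\log(eni/\delta)$. With probability at least $1-\delta$, for all $T$ and all $m\le n$,*
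$$R_T\le\sqrt{C_1T\beta_T\lceil T/m\rceil\gamma_m}.$$

The proof is in Appendix A. As an example, if both kernels are RBF and $nR(n)\le l_T$, then $\gamma_n=\mathcal O(L^{d+2})$. The average regret is then $\tilde{\mathcal O}(n^{-1/2})$ for $T\ge n$.

To state the sharp result, set
$$\epsilon=\min\Big(1,\frac{R(n)}{l_T}\Big),\quad \kappa=\epsilon^{\frac{2\nu}{4\nu+1}},\quad M=\lfloor\kappa^{-2}\rfloor,\quad m=\min(n,M),\quad \lambda=1+m\,\epsilon^{\frac{2\nu}{2\nu+1}}.\tag{3}$$

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, the following hold for every $n$, $R$ and $l_T$.*

*(i) FIFO GPUCB with cap $n$ and $\beta_i=\beta:=C_0\lambda L^{d+4}$, where $C_0$ is a suitable constant, satisfies for all $T$*
$$\mathbb E[R_T]\le CL^C\big(n^{-1/2}+\kappa\big)T+Cn .$$

*(ii) FIFO GPUCB with cap $n$, and any schedule such that $\beta_i\ge\lambda$ for all large $i$, satisfies*
$$\underline r\ge cL^{-C}\big(n^{-1/2}+\kappa\big).$$

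*(iii) Every algorithm with cap $n$ satisfies $\underline r\ge c\kappa/\log^2(e/\kappa)$.*

Part (ii) covers the schedule in (i). It also covers every schedule that tends to infinity, including the one in (2).

Part (i) is proved in Appendix B, and the other parts in Appendix C. The usual analysis charges each query its whole exploration bonus. We charge only the difference between the bonuses at $x_i$ and $x_i^*$, and control that difference by a dyadic martingale decomposition in time. We then use the quadratic decay of $f_i$ around its maximizer, as Scarlett (2018) and Iwazaki (2025) do for static objectives. The use of per-iteration confidence events with a constant $\beta$ follows Mandl and Kekkonen (2026).

**Interpretation.** The term $n^{-1/2}$ is the cost of forgetting, since GPUCB must repeat its exploration in every window. The term $\kappa$ is the cost of responding slowly. Balancing the two gives the following rule.

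**Recommendation 1.** With a FIFO policy and $l_T\geq R(1)$, use the cap
$$n^\sharp=\max\{n:\ n^{1+1/(4\nu)}R(n)\le l_T\}.$$

**Corollary 3.6.** *Under Assumptions 3.1 and 3.2:*

*(a) For every $R$, the best long-run average regret of FIFO GPUCB, over all caps and all schedules as in Theorem 3.5(ii), is $\tilde\Theta((n^\sharp)^{-1/2})$. This order is attained at $n^\sharp$.*

*(b) If $R(n)\asymp n^q$ with $q>0$ and $l_T\to\infty$, this regret is $\tilde\Theta\big(l_T^{-2\nu/(4\nu(q+1)+1)}\big)$. In contrast, every algorithm with cap $n^*$ has $\underline r=\tilde\Omega\big(l_T^{-2\nu/((4\nu+1)(q+1))}\big)$.*

Thus $n^*$ loses a power of $l_T$, whichever acquisition function and removal policy accompany it. The proof is in Appendix D.

### 3.3 Removal of Noisy Observations

The cost of forgetting can be avoided by a policy that looks at the observed values before discarding.

**Theorem 3.7.** *Under Assumptions 3.1 and 3.2, let $R$ be fixed and bounded by a polynomial, and let $l_T\to\infty$. The algorithm of Section 4 has cap $l_T^{o(1)}$ and satisfies*
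$$\overline r\le l_T^{-2\nu/(4\nu+1)+o(1)} .$$
*No capped algorithm has a better exponent.*

The proof is in Appendix E. Table 2 compares the three exponents.

**Table 2.** Exponent $a$ in the average regret $l_T^{-a}$ when $R(n)\asymp n^2$ (higher is better).

| | Any algorithm with cap $n^*$ | FIFO GPUCB with cap $n^\sharp$ | Best capped algorithm |
|---|---|---|---|
| $\nu=1/2$ | at most $1/9$ | $1/7$ | $1/3$ |
| $\nu=3/2$ | at most $1/7$ | $3/19$ | $3/7$ |

## 4 Tracking with Medians

The algorithm uses the *remedian* of Rousseeuw and Bassett (1990), which selects one accurate observation from a long stream with little storage. Immorlica et al. (2024) showed, for stationary estimation, that a few well-chosen raw observations can replace a full dataset.

Let $B$ be the least odd integer above $\exp\sqrt{\log l_T}$, and take the cap $n=B^2$. With $M$ as in (3), let $p=\lceil\nu\rceil-1$ and $K=\lceil\log M\rceil$. Let $J$ be the least integer with $(c_*B)^J\ge\sqrt M$, where $c_*\le 1$ is the absolute constant of Appendix E. The *grid* is the product of $K$ Chebyshev nodes per axis.

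Each observation is marked *live* or *dead*, and a dead one is discarded whenever the cap is exceeded. The first $n$ queries are arbitrary and their observations are dead. The algorithm then runs in epochs of $M$ iterations.

1. **Explore.** Query each grid node $B^J$ times in a row. These observations enter level $0$. When a level $j<J$ holds $B$ observations, the one with the median value moves up and the others die. The observation that reaches level $J$ is the node's *survivor*. It stays live during this epoch and the next $p$.
2. **Predict.** Treat each survivor as the value of $f$ at its node at the start of its epoch. Let $\hat f$ interpolate the survivors of the latest $p+1$ epochs, with degree at most $p$ in time and less than $K$ in each spatial coordinate.
3. **Exploit.** For the rest of the epoch, query a maximizer of $\hat f(\cdot,t_i)$, or any point during the first $p$ epochs. These observations are dead.

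At most $JB+(p+1)K^d$ observations are live, which is less than $n$ for large $l_T$.

## 5 Conclusion

We determined the regret of FIFO GPUCB as a function of its dataset size and response time, derived the best size, and found the optimal exponent over all removal policies.

The sharp results are in expectation and assume known hyperparameters and an RBF spatial kernel. For Matérn spatial kernels we prove only Theorem 3.4. The lower bound $n^{-1/2}$ is not proved for exploration parameters below $\lambda$. We have not optimized the logarithmic factors, and the algorithm of Section 4 is designed for its asymptotic guarantee.

## A Upper Regret Bound for General Kernels

We use three standard facts.

**(F1)** Let $Z$ be a centered GP on a cube of fixed dimension, with a Hölder canonical metric. For $u\ge1$, with probability at least $1-e^{-u}$,
$$|Z|\le C\sqrt{u+L}\,\big(\mathrm{sd}(Z)+n^{-1/2}\big)\quad\text{everywhere.}$$
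To see this, apply Dudley's bound and the Borell–TIS inequality to $Z/(\mathrm{sd}(Z)+n^{-1/2})$. Its variance is at most $1$, and its canonical metric is at most $2\sqrt n$ times that of $Z$.

**(F2)** Information gain is monotone in the kernel. It is subadditive over sums of kernels and over partitions of the points. If prior variances are at most $1$, the successive posterior variances along a sequence of points sum to at most $C_1/4$ times its information gain (Srinivas et al., 2010, Lemmas 5.3–5.4).

Following Bogunovic et al. (2016), we apply this to blocks. For any block of $m\le n$ consecutive iterations, a FIFO dataset contains the earlier part of the block. Hence
$$\sum_{i\in\text{block}}\bar\sigma_i^2\le C_1\gamma_m/4.\tag{4}$$

**(F3)** For every $H$ in the reproducing kernel Hilbert space (RKHS) of $k$,
$$H(x,t_i)^2\le\sigma_i^2(x)\Big(\|H\|_k^2+\sigma_0^{-2}\sum_{j\in\mathcal D_i}H(x_j,t_j)^2\Big).\tag{5}$$
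Indeed, if $a_j$ are the weights of the observations in $\mu_i(x)$, then $\sigma_i^2(x)=\|k(\cdot,(x,t_i))-\sum_ja_jk(\cdot,(x_j,t_j))\|_k^2+\sigma_0^2|a|^2$, and Cauchy–Schwarz applies. Taking $H=k(\cdot,(x,t_i))$ gives $\sigma_i^2(x)\ge c/n$.

The next lemma bounds the selection bias through an information quantity, in the spirit of Russo and Zou (2016).

**Lemma A.1.** *Fix a FIFO algorithm, an iteration $i$ and $\delta\in(0,1)$. Let $\Lambda^2=C(1+\Gamma_n)\log(en/\delta)$. With probability at least $1-\delta$, every combination $Z=\sum_{j=1}^3c_jf_i(z_j)$ with $|c_j|\le1$ and $z_j\in\mathcal S$ satisfies*
$$|Z-\hat Z|\le\Lambda\big(\mathrm{sd}_i(Z)+n^{-1/2}\big),\qquad\text{where }\hat Z=\textstyle\sum_jc_j\mu_i(z_j).$$
*In particular, $|f_i-\mu_i|\le C\Lambda\sigma_i$ on $\mathcal S$.*

*Proof.* If $i\le n+1$, the surrogate is the exact posterior and (F1) applies.

Otherwise let $s=i-n-1$, $g=\mathbb E[f\mid\mathcal F_{t_s}]$ and $\zeta=f-g$. Let $\mathcal H$ consist of the history up to iteration $s$ and the algorithm's randomness. Then $\zeta$ is independent of $(g,\mathcal H)$.

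In $W=\mathcal S\times\{t_{s+1},\dots,t_i\}$, choose $n$ points that successively maximize the posterior variance of $g$. Let $Y$ be auxiliary observations of $g$ at these points, with fresh $\mathcal N(0,\sigma_0^2)$ noise. The successive maxima are nonincreasing, so (F2) gives $\mathrm{Var}(g\mid Y)\le C\Gamma_n/n$ on $W$.

Draw $g'$ from the law of $g$ given $Y$, conditionally independently of everything else. Apply (F1) to $g-g'$ at each of the $n+1$ times. The event
$$\mathcal A=\Big\{\sup_W|g-g'|\le a\Big\},\qquad a^2=C(1+\Gamma_n)\log(en/\delta)/n,$$
then has probability at least $1-\delta/2$.

We compare three laws:

- $P$ is the true law.
- Under $P'$, the observations $s+1,\dots,i-1$ come from $f'=g'+\zeta$ in place of $f$.
- Under $P''$, they also come from $f'$, but $g'$ is drawn from its prior independently of $(g,\zeta,\mathcal H,Y)$.

Under $P''$, the process $f'$ is a $\mathcal{GP}(0,k)$ independent of $\mathcal H$. The surrogate is therefore its exact posterior given $(\mathcal H,\mathcal D_i)$. Let $\mathcal B$ be the event that some combination $Z'$ of values of $f'$ violates
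$$|Z'-\hat Z|\le C\sqrt{u+L}\,\big(\mathrm{sd}_i(Z)+n^{-1/2}\big).$$
By (F1), $P''(\mathcal B)\le e^{-u}$.

By Bayes' rule, $dP'/dP''$ is the density of $Y$ given $g=g'$, divided by the marginal density of $Y$. Diagonalize the Gram matrix $\mathbf K$ of $g$ at the auxiliary points. A Gaussian integral in each coordinate gives
$$\mathbb E''\big[(dP'/dP'')^2\big]=\det(I+\sigma_0^{-2}\mathbf K)\le e^{2\Gamma_n}.$$
On $\mathcal A$, each of the $n$ observations has its conditional mean shifted by at most $a$ between $P'$ and $P$. Hence $\mathbb E'[(dP/dP')^2\mathbf 1_{\mathcal A}]\le e^{na^2/\sigma_0^2}$. Two applications of Cauchy–Schwarz give
$$P(\mathcal A\cap\mathcal B)\le\exp\Big(\frac{na^2}{2\sigma_0^2}+\frac{\Gamma_n}2-\frac u4\Big).$$
This is at most $\delta/2$ for $u=C(1+\Gamma_n)\log(en/\delta)$. On $\mathcal A\setminus\mathcal B$ we have $|Z-Z'|\le3a$, which proves the first claim. The second follows from $\sigma_i^2\ge c/n$. ∎

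*Proof of Theorem 3.4.* Apply Lemma A.1 at iteration $i$ with failure probability $\delta/(2i^2)$. With probability at least $1-\delta$, we have $|f_i-\mu_i|\le\beta_i^{1/2}\sigma_i$ for all $i$. The choice of $x_i$ then gives $r_i\le2\beta_i^{1/2}\bar\sigma_i$. Cauchy–Schwarz and (4), summed over $\lceil T/m\rceil$ blocks, conclude the proof. ∎

## B Sharp Upper Regret Bound

From now on Assumption 3.2 holds, and the time variable is measured in units of $l_T$. Let $G$ denote a sample of $\mathcal{GP}(0,k_S)$. Each norm $\|G\|_{C^j}$ has Gaussian tails. In particular $\mathbb E[r_i^2]\le C$, so in this appendix we may assume $n\ge2$ and $\epsilon<1$.

The spectral density of $k_T$ is proportional to $(2\nu+\omega^2)^{-\nu-1/2}$. Hence its RKHS is the Sobolev space $H^{\nu+1/2}(\mathbb R)$, and
$$1-k_T(t)\le Ct^{4\nu/(2\nu+1)}\le Ct\qquad(0\le t\le1).\tag{6}$$
Factorizing the spectral density gives
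$$f(x,t)=\int_{-\infty}^th(t-u)\,dW_u(x),\qquad h(t)=ct^{\nu-1/2}e^{-\sqrt{2\nu}\,t},$$
where $W$ is a Brownian motion in time with spatial covariance $k_S$. Let $\mathcal F_t$ be generated by its increments up to time $t$. Then
$$f(\cdot,t+\tau)-\mathbb E[f(\cdot,t+\tau)\mid\mathcal F_t]\ \text{ has covariance }\ k_S\int_0^\tau h^2,\qquad\int_0^\tau h^2\le C\tau^{2\nu}.\tag{7}$$
With $u_0=m^{-1/(4\nu+2)}$, the definitions (3) give
$$(m\epsilon)^\nu\le m^{-1/4},\qquad \lambda\le2/u_0\le2m^{1/4}.\tag{8}$$
Finally, fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$.

**Lemma B.1.** *We have (a) $\Gamma_n\le CL^{d+3}$, (b) $\gamma_m\le C\lambda L^{d+3}$, and (c) $\sigma_i^2(x)\ge c\lambda/m$ for every FIFO algorithm, every $i\ge2n$ and every $x$.*

*Proof.* (a) For $t,t'\ge0$, the covariance of $\mathbb E[f\mid\mathcal F_0]$ is $k_S(x,x')\langle h_t,h_{t'}\rangle$, where $h_t=h(t+\cdot)\in L^2(0,\infty)$. We approximate $h_t$ in three ranges.

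- For $t\le1/n$, (6) gives $\|h_t-h_0\|^2\le C/n$.
- For $t\ge CL$, we have $\|h_t\|^2\le1/n$.
- The map $t\mapsto h_t$ is holomorphic and bounded on $\{|\arg t|<\pi/4\}$. By Cauchy's estimate on the disc of center $\tau$ and radius $\tau/2$, a Taylor polynomial of degree $\mathcal O(L)$ approximates it within $n^{-1/2}$ on $[\tau,5\tau/4]$. The range $[1/n,CL]$ is covered by $\mathcal O(L)$ such intervals.

So a subspace of dimension $\mathcal O(L^2)$ lies within $Cn^{-1/2}$ of every $h_t$. Projecting on an orthonormal basis of it splits the covariance into $\mathcal O(L^2)$ kernels $k_S(x,x')a(t)a(t')$ with $|a|\le1$, plus a kernel of variance at most $C/n$.

Each of the former has information gain at most $\gamma_n(k_S,\mathcal S)\le CL^{d+1}$ (Srinivas et al., 2010, Theorem 5). The latter has information gain at most $C$. By (F2), this proves (a), for points anywhere in $\mathcal S\times[0,\infty)$.

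(b) Let $\tau=\epsilon^{1/(2\nu+1)}$ and cover $[0,m\epsilon]$ by at most $\lambda$ intervals of length $\tau$. On each one, split $f$ into its prediction from the left endpoint and the remainder. By (a), (7) and (F2), $\gamma_m\le C\lambda L^{d+3}+Cm\tau^{2\nu}$. Finally, $m\tau^{2\nu}\le\lambda$.

(c) The function $H=k_S(\cdot,x)\,\psi(\tfrac12+(t-t_i)/\tau)$ has $\|H\|_k^2\le C\tau^{-2\nu}$. It is nonzero at no more than $\tau/\epsilon=\tau^{-2\nu}$ points of $\mathcal D_i$. So (5) gives $\sigma_i^2(x)\ge c\tau^{2\nu}$. We conclude with $\sigma_i^2(x)\ge c/n$ and $\lambda/m\le1/n+3\tau^{2\nu}$. ∎

The following lemma controls differences of exploration bonuses.

**Lemma B.2.** *Fix any query locations and a block $s+1,\dots,s+m$. There are $\omega_i\ge0$ with $\sum_{i\in\text{block}}\omega_i^2\lesssim1$ such that every $Z=f_i(x)-f_i(x')$ satisfies*
$$|\mathrm{Cov}_i(Z,f_i(x_i))|\le\omega_i\big(\mathrm{sd}_i(Z)+m^{-1/4}|x-x'|\big).$$

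*Proof.* Since the locations are fixed, $\mathrm{Cov}_i$ is an ordinary Gaussian conditional covariance. For $s\le a<i$, let
$$I(a,i)=\frac12\log\frac{\mathrm{Var}(y_i\mid y_{a+1},\dots,y_{i-1})}{\mathrm{Var}(y_i\mid y_{a+1},\dots,y_{i-1},\mathcal F_{t_a})}.$$
The sum over $a<i\le s+m$ telescopes. It equals the information gain of $k$ minus that of $k-k_a$ at these points, which is at most $\Gamma_n$ by (F2).

Let $U$ be an $\mathcal F_{t_a}$-measurable variable, jointly Gaussian with $f$. The numerator in $I(a,i)$ is at least $\mathrm{Var}(y_i\mid\mathcal D_i)$. The denominator is at most $\mathrm{Var}(y_i\mid\mathcal D_i,U)$, because observations of index at most $a$ add nothing once $\mathcal F_{t_a}$ is known. So the squared correlation of $U$ and $y_i$ given $\mathcal D_i$ is at most $1-e^{-2I(a,i)}$. Therefore
$$|\mathrm{Cov}_i(U,f_i(x_i))|\le C\,\mathrm{sd}_i(U)\sqrt{I(a,i)}.\tag{9}$$

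For $0\le j\le J:=\lceil\log_2m\rceil$, set
$$a_j(i)=s+2^j\lfloor(i-s-1)/2^j\rfloor,\qquad Z_j=\mathbb E[Z\mid\mathcal F_{t_{a_j(i)}}].$$
We have $i-a_j(i)\le2^j\le2m$. By (7), (8) and $\nu\ge1/2$, the prior standard deviation of $Z-Z_j$ is at most
$$C(2^j\epsilon)^\nu|x-x'|\le Cm^{-1/4}(2^j/m)^{1/2}|x-x'|.$$
The same bound holds for $\mathrm{sd}_i(Z-Z_j)$.

Write $Z=(Z-Z_0)+\sum_{j<J}(Z_j-Z_{j+1})+Z_J$. Use Cauchy–Schwarz for the first term, (9) with $a=a_j(i)$ for $Z_j-Z_{j+1}$, and (9) with $a=a_J(i)$ for $Z_J$. Since $\mathrm{sd}_i(Z_J)\le\mathrm{sd}_i(Z)+Cm^{-1/4}|x-x'|$, the claimed inequality holds with
$$\omega_i=Cm^{-1/2}\Big(1+\sum_{j=0}^J\sqrt{2^jI(a_j(i),i)}\Big).$$
For fixed $j$, the index $a_j(i)$ takes at most $3m2^{-j}$ values, so $\sum_i2^jI(a_j(i),i)\le3m\Gamma_n$. Thus $\sum_i\omega_i^2\le CL^2(1+\Gamma_n)\lesssim1$. ∎

Say that $F$ has *growth* $u$ if $F(x)-F(y)\ge u|y-x|^2$ for every maximizer $x$ and every $y\in\mathcal S$. We need this property throughout a block, so we prove a version that is stable under perturbation. The proof counts equations and unknowns as in Bulinskaya's lemma (see Azaïs and Wschebor, 2009).

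**Lemma B.3.** *Let $u\in(0,1/2]$. With probability at least $1-Cu\log^C(e/u)$, every $F$ with $\|F-G\|_{C^2}\le u$ has growth $u$.*

*Proof.* Suppose that growth fails for $F$ at a maximizer $x$. Let $x'$ maximize $\hat F=F+u|\cdot-x|^2$. Then $x'=x+\rho v$ with $\rho>0$ and $|v|=1$, and $0\le\hat F(x')-\hat F(x)\le u\rho^2$.

Fix the relatively open faces of $\mathcal S$ that contain $x$ and $x'$; there are $9^d$ choices. Let $A$ and $A'$ be their sets of free coordinates, and let $N=|A|+|A'|$.

*Equations.* For $z=(x,v,\rho)$, let $\Phi_z(F)\in\mathbb R^N$ have the entries
$$\partial_jF(x)\ \ (j\in A),\qquad\partial_jF(x')\ \ (j\in A'\setminus A),\qquad\frac{\partial_jF(x')-\partial_jF(x)}\rho\ \ (j\in A\cap A'),$$
and let
$$\Psi_z(F)=\rho^{-2}\Big(F(x')-F(x)-\rho\sum_{j\in A}v_j\partial_jF(x)-\rho\sum_{j\in A'\setminus A}v_j\partial_jF(x')\Big).$$
First-order optimality gives $\Phi_z(\hat F)=0$, and hence $|\Psi_z(\hat F)|\le u$.

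There are two cases, determined by the faces. In the first, some coordinate is fixed at different values in the two faces, so $\rho\ge1$. In the second, $v$ is supported on $A\cup A'$, and
$$\Psi_z(F)=\int_0^1\Big((1-\tau)\partial_v^2F-\sum_{j\in A'\setminus A}v_j\partial_v\partial_jF\Big)(x+\tau\rho v)\,d\tau .$$
In both cases $(\Phi_z,\Psi_z)(F)$ is bounded by $C\|F\|_{C^2}$ and is $C\|F\|_{C^3}$-Lipschitz in $z$. Since $\|\hat F-G\|_{C^2}\le Cu$, we obtain $|(\Phi_z,\Psi_z)(G)|\le Cu$.

*Nets.* Split the range of $\rho$ into $(0,r]$ for $r=u$, and $(r/2,r]$ for $r=2u,4u,\dots$. For each piece, the admissible $z$ have a $u$-net of at most $Cru^{-N}$ admissible points.

In the first case, this holds because $z$ is a Lipschitz function of $N$ free coordinates and $r\ge1$. In the second, $z$ is a Lipschitz function of $x_{A\cap A'}$, $v$ and $\rho$. The first two range over a total of $N-1$ dimensions, and $\rho$ needs $Cr/u$ points.

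With probability at least $1-u$, we have $\|G\|_{C^3}\le C\sqrt{\log(e/u)}$. A failure of growth then implies that, at some net point,
$$|(\Phi_z,\Psi_z)(G)|\le u':=Cu\sqrt{\log(e/u)}.$$

*Probability at one point.* Consider the Gaussian vector
$$V_z=\Big(\nabla G(x),\ \frac{\nabla G(x')-\nabla G(x)}\rho,\ \frac{G(x')-G(x)-\frac\rho2(\partial_vG(x)+\partial_vG(x'))}{\rho^3}\Big).$$
It extends continuously in $L^2$ to $\rho=0$, with value $(\nabla G,\nabla\partial_vG,-\partial_v^3G/12)(x)$. At every $z$, its entries are linearly independent combinations of point evaluations of $G$ and its derivatives. Since $k_S$ has a positive spectral density, $V_z$ is nondegenerate. By compactness, its covariance is at least $cI$.

It follows that $\Phi_z(G)$ has a density bounded by $C$. Moreover, $\Psi_z(G)$ equals $\rho$ times the last entry of $V_z$, plus a function of the other entries. So its standard deviation given $\Phi_z(G)$ is at least $c\rho$.

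The event at one net point therefore has probability at most $Cu'^N\min(1,u'/\rho)\le Cu'^{N+1}/r$. Summing over the net, the $\mathcal O(\log(e/u))$ values of $r$ and the faces proves the lemma. ∎

*Proof of Theorem 3.5(i).* Fix a block $s+1,\dots,s+m$ with $s\ge2n$. Let $\mathcal E$ be the event that, for every $i$ in the block, the conclusion of Lemma A.1 holds with $\delta=n^{-2}$, and
$$\|f_i\|_{C^2}\le C\sqrt L,\qquad\|f_i-f_s\|_{C^2}\le Cu_0\sqrt L .$$
By (6) and (8), $f_i-f_s$ is distributed as $G$ times a factor at most $Cu_0$. Hence $\mathbb P(\mathcal E^c)\le3/n$, and $\mathcal E^c$ contributes at most $Cn^{-1/2}$ to each $\mathbb E[r_i]$.

We work on $\mathcal E$. Let $u^*$ be the largest $u\in[0,1]$ such that all $f_i$ in the block have growth $u$. For a given $i$, write
$$w=\sqrt\beta\,\bar\sigma_i,\quad \rho=|x_i-x_i^*|,\quad \Delta=f_i(x_i^*)-f_i,\quad Z=f_i(x_i)-f_i(x_i^*).$$

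*Step 1: consequences of optimism.* By Lemma B.1(a) and the choice of $C_0$, we have $|f_i-\mu_i|\le\frac12\sqrt\beta\sigma_i$. Comparing the acquisition values at $x$ and $x_i$ gives $f_i(x)+\frac12\sqrt\beta\sigma_i(x)\le f_i(x_i)+\frac32w$. Therefore
$$r_i\le\tfrac32w,\qquad\sqrt\beta\,\sigma_i(x)\le3w+2\Delta(x)\quad\text{for all }x.\tag{10}$$

*Step 2: the surrogate knows the slope.* We claim that
$$\sqrt\beta\,\mathrm{sd}_i(Z)\lesssim\rho\big(\sqrt w+\sqrt\beta\,w\big)+r_i.\tag{11}$$
If $\rho\ge\sqrt w$, then (10) bounds the left side by $4w\le4\rho\sqrt w$.

Otherwise, let $y$ lie on the segment $[x_i^*,x_i]$, and let $g_j=|\partial_jf_i(x_i^*)|$. The bound on $\|f_i\|_{C^2}$ gives $\Delta(y)\lesssim w$ and $|\partial_jf_i(y)|\lesssim g_j+\sqrt w$. Put $a=\frac14\min(1,\sqrt w,w/g_j)$.

For one choice of sign, the points $y$, $y\pm ae_j$ and $y\pm2ae_j$ lie in $\mathcal S$. At these points $\Delta\lesssim w$, so $\sqrt\beta\sigma_i\lesssim w$ by (10). The one-sided three-point formula for $\partial_jf_i(y)$ has an error of prior standard deviation at most $Ca^2$. Hence
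$$\sqrt\beta\,\mathrm{sd}_i(\partial_jf_i(y))\lesssim w/a+\sqrt\beta a^2\lesssim\sqrt w+\sqrt\beta\,w+g_j .$$
Since $x_i^*$ maximizes $f_i$ on the cube,
$$\sum_jg_j|(x_i-x_i^*)_j|=-\nabla f_i(x_i^*)\cdot(x_i-x_i^*)\lesssim r_i+\rho^2\le r_i+\rho\sqrt w .$$
Integrating along the segment gives (11).

*Step 3: instantaneous regret.* The choice of $x_i$ gives $r_i\le|Z-\hat Z|+\sqrt\beta(\bar\sigma_i-\sigma_i(x_i^*))$. By Cauchy–Schwarz,
$$\bar\sigma_i-\sigma_i(x_i^*)\le\mathrm{Cov}_i(Z,f_i(x_i))/\bar\sigma_i .$$
Set $\theta=\beta^{-1/2}+\omega_i/\bar\sigma_i$. Lemmas A.1 and B.2, followed by (11), yield
$$r_i\lesssim n^{-1/2}+\theta r_i+\theta\rho\big(\sqrt w+\sqrt\beta\,w+\sqrt\beta\,m^{-1/4}\big).$$
Suppose $u^*>0$. On the right side, use $\rho\le\sqrt{r_i/u^*}$ and $r_i\le\sqrt{3wr_i/(2u^*)}$. Solving the resulting quadratic inequality in $\sqrt{r_i}$ gives
$$r_i\lesssim n^{-1/2}+Q_i/u^*,\qquad Q_i=\theta^2\big(w+\beta w^2+\beta m^{-1/2}\big).$$

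*Step 4: summation.* Expanding,
$$\frac{Q_i}2\le\frac{\bar\sigma_i}{\sqrt\beta}+\beta\bar\sigma_i^2+\frac1{\sqrt m}+\omega_i^2\Big(\frac{\sqrt\beta}{\bar\sigma_i}+\beta^2+\frac\beta{\bar\sigma_i^2\sqrt m}\Big).$$
By (4) and Lemma B.1, we have $\sum_i\bar\sigma_i^2\lesssim\lambda$ and $\beta/\bar\sigma_i^2\lesssim m$. Also $\lambda\le\beta\lesssim\lambda\le2m^{1/4}$ and $\sum_i\omega_i^2\lesssim1$. Hence $\sum_iQ_i\lesssim\sqrt m$.

Separately, (10) and (8) give $\sum_ir_i\lesssim\lambda\sqrt m\le2\sqrt m/u_0$. Together,
$$\sum_{i\in\text{block}}r_i\lesssim\frac{\sqrt m}{\max(u^*,u_0)}.$$
Apply Lemma B.3 to $G=f_s$. It gives $\mathbb P(\mathcal E,u^*<u)\lesssim u$ for $u\ge Cu_0\sqrt L$, and hence for $u\ge u_0$ by monotonicity. Therefore
$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{\max(u^*,u_0)}\Big]\le1+\int_{u_0}^1\frac{\mathbb P(\mathcal E,u^*<u)}{u^2}\,du\lesssim1.\tag{12}$$
The expected regret per iteration in the block is thus $\lesssim m^{-1/2}\le n^{-1/2}+\sqrt2\kappa$. The first $2n$ iterations and the last incomplete block cost at most $Cn$. ∎

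## C Lower Regret Bounds

Let $x^\circ$ be the center of $\mathcal S$ and $\varphi=k_S(\cdot,x^\circ)$. Write $x^{(1)}$ for the first coordinate of $x$. The RKHS of $k_S$ contains $\varphi$ and $\partial_1\varphi$, and hence $x^{(1)}\varphi(x)$.

Fix $c_0>0$ so small that every $F$ with $\|F-\varphi\|_{C^2}\le c_0$ has a unique maximizer, which lies within $1/8$ of $x^\circ$, and has Hessian at most $-cI$ there and growth $c$.

Let $p=\lceil\nu\rceil-1$. Let $\tilde f$ be the Taylor polynomial of $f$ in time at $t=0$, of degree $p$, formed with mean-square derivatives. Then $(f-\tilde f)(\cdot,t)$ is distributed as $\varsigma(t)G$, where for $0<t\le1$
$$\varsigma^2(t)\le C\int\frac{\min(|\omega t|^{2p+2},|\omega t|^{2p})}{(1+\omega^2)^{\nu+1/2}}\,d\omega\le Ct^{2\nu}\log(e/t).\tag{13}$$

**Lemma C.1.** *Consider $N\ge2$ query times in $[0,b]$, where $b\le1$ and $\eta:=b^\nu\sqrt{\log(e/b)\log N}\le c$. There is a polynomial path $\pi$ of degree at most $p$, determined by $(f(\cdot,t))_{t\le0}$, whose coefficients are bounded by $C$ and which has the following property. On an event $E$ determined by $f$, with $\mathbb P(E)\ge c$, all $N$ times satisfy*
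$$\|f_i-\varphi\|_{C^2}\le c_0/2,\qquad|x_i^*-\pi(t_i)|\le C\eta .$$

*Proof.* The function $\varphi$ lies in the support of the law of $G$ in $C^2$. So, with probability at least $c$, we have $\|f(\cdot,0)-\varphi\|_{C^2}\le c_0/4$ and all coefficients of $\tilde f$ have $C^{p+3}$ norm at most $C$. Off this event, set $\pi=0$.

On this event, $b$ is small enough for the implicit function theorem to apply on $[0,b]$. The maximizer $\tilde x(t)$ of $\tilde f(\cdot,t)$ then has $p+1$ derivatives bounded by $C$. Let $\pi$ be its Taylor polynomial of degree $p$, so that $|\tilde x-\pi|\le Cb^{p+1}\le C\eta$.

By (13) and a union bound, $\|(f-\tilde f)(\cdot,t_i)\|_{C^2}\le C\eta$ at all $N$ times. The exceptional probability can be made arbitrarily small by increasing $C$. Finally, the growth of $\tilde f(\cdot,t_i)$ gives $|x_i^*-\tilde x(t_i)|\le C\|(f-\tilde f)(\cdot,t_i)\|_{C^1}$. ∎

On $E$, growth also gives
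$$V:=\sum_i|x_i-\pi(t_i)|^2\le C\sum_ir_i+CN\eta^2.\tag{14}$$

*Proof of Theorem 3.5(iii).* First let $\epsilon$ be below a small constant. We use a two-point argument in which the regret bounds the information, as in Scarlett (2018).

Take a block $s+1,\dots,s+M$ with $s\ge n$, and shift time so that $t_s=0$. Its length $b=M\epsilon$ satisfies $b^\nu\asymp M^{-1/4}$, so Lemma C.1 applies with $\eta\le CM^{-1/4}\log M$. Put
$$a=\frac{M^{-1/4}}{\log M},\qquad H(x,t)=a\,\psi(t/b)\,\big(x^{(1)}-\pi^{(1)}(t)\big)\varphi(x).$$
By scaling in the Sobolev norm, $\|H\|_k\le Cab^{-\nu}\le C$.

For a fixed objective $F$, let $\mathcal R(F)$ be the algorithm's expected regret on the block. We claim that
$$\max\big(\mathcal R(f),\mathcal R(f+H)\big)\ge cMa^2\quad\text{on }E.\tag{15}$$
We may assume $\mathcal R(f)\le Ma^2$. By (14), the Kullback–Leibler divergence between the runs on $f$ and on $f+H$ is at most $Ca^2(\mathcal R(f)+M\eta^2)\le C$.

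At least $M/4$ iterations have $\psi(t_i/b)=1$. At each of them, $\partial_1(f+H)(x_i^*,t_i)\ge ca$. Both objectives are within $c_0$ of $\varphi$ in $C^2$, so their maximizers are interior and at least $ca$ apart. Every query therefore has regret at least $ca^2$ for one of the two objectives. The Bretagnolle–Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$, applied at each of these iterations, proves (15).

Given $(f(\cdot,t))_{t\le0}$, the function $H$ is deterministic. It vanishes for $t\le0$, so it lies in the Cameron–Martin space of the conditional law, with norm $\|H\|_k$. The Cameron–Martin formula and Cauchy–Schwarz give $\mathbb P(f+H\in A)\le C\,\mathbb P(f\in A)^{1/2}$ for every measurable $A$.

Take $A=\{\mathcal R\ge cMa^2\}$. By (15), $\mathbb P(f\in A)+\mathbb P(f+H\in A)\ge c$, and so $\mathbb P(f\in A)\ge c$. Summing over blocks gives $\underline r\ge ca^2$, as required.

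If $\epsilon$ exceeds the small constant, we use the farthest-vertex argument of Bardou and Thiran (2025b). By (7), for $i>n$ we have $f_i=g+\varsigma G$, where $\varsigma\ge c$, $\mathbb E\|g\|_\infty\le C$, and $G$ is independent of $(g,x_i)$. The vertex $x'$ farthest from $x_i$ is at distance at least $1/2$. Hence $f_i(x')-f_i(x_i)\ge1$ with probability at least $c$, and $\underline r\ge c$. ∎

*Proof of Theorem 3.5(ii).* By part (iii), it suffices to show $\underline r\gtrsim n^{-1/2}$.

*Large $n$.* Let $b=2n\epsilon$, and let $D$ be a large constant chosen below. If $b^{2\nu}>n^{-1/2}L^{-D}$, then $\kappa\gtrsim n^{-1/2}$ and part (iii) suffices.

Otherwise $m=n$. Take a block $s+1,\dots,s+2n$ with $s\ge n$ and all $\beta_i\ge\lambda$, and shift time so that $t_s=0$. Lemma C.1 applies with $\eta^2\le C_Dn^{-1/2}L^{2-D}$. Intersect $E$ with the events of Lemma A.1 for the last $n$ iterations, with $\delta=n^{-2}$. The intersection has probability at least $c$. We claim that on it,
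$$1+V\ge c\sqrt n\,L^{-C},\tag{16}$$
with constants independent of $D$.

We may assume $V\le\sqrt n$. By (4) and Lemma B.1(b), at least half of the last $n$ iterations have $\bar\sigma_i^2\lesssim\lambda/n$. At most $64\sqrt n$ iterations have $|x_i-\pi(t_i)|>1/8$. Choose an $i$ with the first property and without the second. Then $x_i$ is at distance at least $1/8$ from the boundary.

Let $\tau^2=\lambda/\sqrt n\le2n^{-1/4}$ and $x^\pm=x_i\pm\tau e_1\in\mathcal S$. The combination
$$Z=f_i(x_i)-\tfrac12f_i(x^+)-\tfrac12f_i(x^-)$$
satisfies $|Z|+\mathrm{sd}_i(Z)+n^{-1/2}\le C\tau^2$. So Lemma A.1 gives $|\hat Z|\lesssim\tau^2$. Since $x_i$ maximizes the acquisition function,
$$\tfrac12\big(\sigma_i(x^+)+\sigma_i(x^-)\big)\le\bar\sigma_i+\hat Z/\sqrt{\beta_i}\lesssim\sqrt{\lambda/n}.$$

Now apply (5) to $H=\chi(t)(x^{(1)}-\pi^{(1)}(t))\varphi(x)$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,1]$. We have $\|H\|_k\le C$, and $|H(\cdot,t_i)|\ge c\tau$ at one of $x^\pm$. Hence $\tau^2\lesssim(1+V)\lambda/n$, which is (16).

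For $D$ large, and then $n$ large, the term $CN\eta^2$ in (14) is negligible compared with the right side of (16). So the block has regret $\gtrsim\sqrt n$ with probability at least $c$.

*Bounded $n$.* By part (iii), we may take $\epsilon$ as small as we wish. Consider the limiting dataset with $\epsilon=0$, all $n$ locations equal to some $z\in\mathcal S$, and all values in $[-2,-1]$. Then $\mu_i=-a\,k_S(\cdot,z)$ with $a\ge c$, and $\sigma_i$ increases with the distance to $z$. Both are larger, by a constant, at the vertex farthest from $z$ than at $z$.

By uniform continuity, there is $\delta_0>0$ with the following property. If $\epsilon\le\delta_0$, all locations are within $\delta_0$ of $z$, and all values are in $[-2,-1]$, then the next query is farther than $\delta_0$ from $z$.

Apply Lemma C.1 to $n+1$ consecutive iterations, and take $z=\pi(0)$. On $E$, all $x_i^*$ are within $\delta_0/2$ of $z$, and the first $n$ values fall in $[-2,-1]$ with conditional probability at least $c^n$. One of the $n+1$ queries then has regret at least $c\delta_0^2$. So $\underline r\ge c$. ∎

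## D Recommended Dataset Size

*Proof of Corollary 3.6.* (a) At $n=n^\sharp$ we have $\kappa\le n^{-1/2}$, so Theorem 3.5(i) gives the upper bound. For $n\le n^\sharp$, part (ii) gives the lower bound. For $n>n^\sharp$, monotonicity of $R$ gives $\kappa\ge(n^\sharp+1)^{-1/2}$, and part (iii) applies.

(b) The first rate follows from $n^\sharp\asymp l_T^{4\nu/(4\nu(q+1)+1)}$.

Let $n_1\asymp l_T^{1/(q+1)}$ be the largest $n$ with $nR(n)\le l_T$. Every term of $\|\mathbf u_{n_1}\|_2^2$ is at least $c$, so
$$n^*\ge\|\mathbf u_{n^*}\|_2^2\ge\|\mathbf u_{n_1}\|_2^2\ge cn_1 .$$
Hence $R(n^*)/l_T=\Omega(l_T^{-1/(q+1)})$, and Theorem 3.5(iii) gives the second rate. ∎

## E Analysis of the Median Policy

*Proof of Theorem 3.7.* The lower bound is Theorem 3.5(iii), since $R(n)\ge R(0)>0$.

For the upper bound, note that $R(n)=l_T^{o(1)}$, so $M=l_T^{4\nu/(4\nu+1)+o(1)}$. Also $J=\mathcal O(\sqrt{\log l_T})$, so exploration takes $K^dB^J=M^{1/2+o(1)}$ iterations per epoch. Each of them has expected regret at most $C$. It remains to show $\mathbb E[r_i]\le M^{-1/2+o(1)}$ at every exploitation step after the first $p$ epochs.

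*Noise.* Let $F_{\mathcal N}$ be the standard normal distribution function. The median of $B$ standard normal variables has a density proportional to
$$e^{-y^2/2}\big(F_{\mathcal N}(y)F_{\mathcal N}(-y)\big)^{(B-1)/2}.$$
The function $-(\log F_{\mathcal N})''$ is positive, and is bounded away from zero on $(-\infty,0]$. So the negative logarithm of this even density has second derivative at least $c_*B$, for an absolute constant $c_*\le1$.

The ratio of this density to that of $\mathcal N(0,1/(c_*B))$ is therefore nonincreasing in $|y|$. Hence the tails of the median are dominated by those of this Gaussian. The tail of a median is increasing in the tail of its inputs. By induction, the $J$-level median of pure noise has tails dominated by those of $\mathcal N(0,\sigma_0^2M^{-1/2})$.

*Error at the nodes.* A survivor's value is a nondecreasing, translation-equivariant function of the observed values. Its error, relative to $f$ at the start of the epoch, is thus at most the absolute $J$-level median of the noise plus the largest drift of $f$ during exploration. By (6) and $\epsilon\le1/M$, each drift has standard deviation at most $M^{-1/4+o(1)}$.

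Extrapolation in time uses $p+1$ nodes spaced by $M\epsilon$. It has bounded weights and is exact on polynomials of degree $p$. By (13) and $(M\epsilon)^\nu\le M^{-1/4}$, its error on the true values has standard deviation at most $M^{-1/4+o(1)}$.

A union bound now shows that, with probability at least $1-1/M$, we have $|\hat f(\cdot,t_i)-f_i|\le M^{-1/4+o(1)}$ on the grid.

*Error in space.* For the RBF kernel, $\mathbb E|\partial^\alpha G(0)|/\alpha!\le C^{|\alpha|}/\sqrt{\alpha!}$. So, with probability at least $1-1/M$, the function $f_i$ is within $1/M$ in $C^1$ of its Taylor polynomial of degree $K-1$.

Chebyshev interpolation has Lebesgue constant $\mathcal O(\log K)$ per axis. By Markov's inequality for polynomials, differentiation costs a factor of at most $2K^2$. Apply both facts to the difference between $\hat f(\cdot,t_i)$ and this Taylor polynomial. We obtain
$$\|\hat f(\cdot,t_i)-f_i\|_{C^1}\le a:=M^{-1/4+o(1)}.$$

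*Regret.* Since $x_i$ maximizes $\hat f(\cdot,t_i)$, we have $r_i\le Ca|x_i-x_i^*|$. Let $u^*\le1$ be the largest growth of $f_i$. Then $r_i\le Ca^2/\max(u^*,a)$. By Lemma B.3, integrated as in (12), the expectation of this bound is $M^{-1/2+o(1)}$. The two failure events contribute at most $CM^{-1/2}$, because $\mathbb E[r_i^2]\le C$. ∎
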